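# Uniform controllability of multi-input linear ensembles with tame spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give necessary and sufficient conditions for uniform ensemble controllability of linear systems that depend continuously on one real parameter and have any number of inputs. The only additional hypothesis is a tameness property of the spectrum. It holds if the eigenvalues are piecewise injective, and it permits overlapping spectra, colliding eigenvalues and Jordan blocks. The criterion consists of a Hautus test at the points of the spectrum, a finite system of differential equations along its rectifiable arcs, and an extremal condition at one point of each of its holes. For sufficiently smooth tame families the second condition becomes a rank test. Tameness cannot be omitted: we construct a smooth, pointwise diagonalizable family with real eigenvalues that is not uniformly ensemble controllable, although all its finite subfamilies are controllable.

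## 1 Introduction

In ensemble control a single open-loop input has to steer a continuum of systems, as happens for spin systems and for plants with uncertain parameters. For a continuous family $(A(\theta),B(\theta))$ on a finite union of disjoint compact intervals, Schönlein and Helmke [12, Theorem 2] proved uniform ensemble controllability under four assumptions:

- (i) every pair $(A(\theta),B(\theta))$ is controllable;
- (ii) the Hermite indices are constant;
- (iii) different parameters have disjoint spectra;
- (iv) all eigenvalues are simple.

Only the first is necessary.

Later work removed (ii) and admitted certain parameter sets in the plane [5, 11]. Li, Zhang and Tie [9] proposed rank criteria for real spectra, working with a continuous transformation to diagonal or Jordan form. Miao, Cheng and Li [10] treated diagonal drifts with complex eigenvalues when the reachable subspace is invariant under the adjoint drift, and left the general case open. Chen [4] showed that real analytic families with two or more parameters are never uniformly controllable. We consider one parameter.

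In this paper (i)–(iv) are replaced by conditions that are necessary and sufficient for every continuous multi-input family with tame spectrum (Theorem 1). Tameness is much weaker than (iii). No differentiability or global normal form is required, and the spectrum may separate the plane. The conditions concern points, arcs and holes of the spectrum. For tame families of class $C^{3n}$, where $n$ is the state dimension, the first two are rank tests (Theorem 2). The third is global in nature, and it is void if there are no holes. Theorem 3 shows that the characterization fails without tameness, even for $C^\infty$ families.

Several ingredients are classical. The relevance of rectifiable arcs to approximation by a polynomial and its derivatives was recognized by Bishop [2]; see [1] for subsets of the line. Our arc condition is a dual form of functional reproducibility in the sense of Brockett and Mesarović [3], with the spectral variable in place of time. The hole condition expresses the absence of bounded point evaluations. We also use local spectra [8] and the localization of Cauchy transforms [7].

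## 2 Necessary conditions for uniform ensemble controllability

Let $\mathbf P\subset\mathbb R$ be nonempty and compact. Let $A\in C(\mathbf P,\mathbb C^{n\times n})$ and $B=(b_1,\dots,b_m)\in C(\mathbf P,\mathbb C^{n\times m})$. We consider

$$\tfrac{\partial}{\partial t}x(t,\theta)=A(\theta)x(t,\theta)+B(\theta)u(t),\qquad x(0,\theta)=0,$$

or its discrete-time counterpart. The family is *uniformly ensemble controllable* if the states reachable with parameter-independent inputs are dense in $C(\mathbf P,\mathbb C^n)$. By [13, Theorem 3.1.1] and [12, Theorem 1], this holds if and only if the map

$$\Phi p=\sum_{j=1}^m p_j(A)b_j,\qquad p\in\mathbb C[\zeta]^m,$$

has dense range. For a real pair, taking real parts shows that real inputs and real targets give the same notion. An *annihilator* is a continuous linear functional that vanishes on the range of $\Phi$.

The *spectrum* of the family and its *fibres* are

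$$K=\bigcup_{\theta\in\mathbf P}\sigma(A(\theta)),\qquad \mathbf P_z=\{\theta\in\mathbf P\mid z\in\sigma(A(\theta))\}.$$

A *hole* is a bounded component of $\mathbb C\setminus K$. The conditions at points and in holes are the following.

**(T0)** For any $s\le m+1$ distinct parameters $\theta_1,\dots,\theta_s$, the parallel connection $(\operatorname{diag}A(\theta_j),\operatorname{col}B(\theta_j))$ is controllable.

**(T2)** Every hole contains a point $w$ such that

$$\inf\{\|\Phi p\|_\infty\mid p(w)=e_j\}=0,\qquad j=1,\dots,m.$$

By the Hautus test, (T0) says that each fibre has at most $m$ points and that, for row vectors $y_\theta$ with $y_\theta A(\theta)=zy_\theta$,

$$\sum_{\theta\in\mathbf P_z}y_\theta B(\theta)=0\quad\Longrightarrow\quad y_\theta=0\text{ for all }\theta\in\mathbf P_z. \tag{1}$$

Thus (T0) makes every finite parallel connection controllable.

The condition along arcs needs some notation. We call a compact set $E\subset K$ *regular* if the following hold.

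- There are continuous injective maps $\theta_1,\dots,\theta_s:E\to\mathbf P$ with disjoint ranges such that $\mathbf P_z=\{\theta_1(z),\dots,\theta_s(z)\}$.
- The algebraic multiplicity $n_j$ of the eigenvalue $z$ of $A(\theta_j(z))$ is constant on $E$.
- The rows of a continuous matrix $V_j(z)\in\mathbb C^{n_j\times n}$ form a basis of the corresponding left generalized eigenspace.

Then $V_jA(\theta_j)=(z+N_j)V_j$, where $N_j$ is continuous and nilpotent. Put

$$\nu=\sum_j n_j,\qquad (Vx)(z)=\operatorname{col}\big(V_j(z)x(\theta_j(z))\big),\qquad N=\operatorname{diag}N_j,\qquad G=VB.$$

We have $N^n=0$, and $V$ maps $C(\mathbf P,\mathbb C^n)$ onto $C(E,\mathbb C^\nu)$ by Tietze's theorem. Moreover, for scalar polynomials $q$,

$$V\Phi p=Lp:=\sum_{k=0}^{n-1}\frac1{k!}N^kG\,p^{(k)}(z),\qquad L(qp)=q(z+N)Lp. \tag{2}$$

Under (T0), each pair $(z+N(z),G(z))$ is controllable, because it is a quotient of a finite parallel connection. Hence every finite row measure $\eta$ on $E$ satisfies

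$$\eta\,Lp=0\text{ as a measure for all }p\quad\Longrightarrow\quad\eta=0. \tag{3}$$

A *regular arc* is a regular set parametrized by a homeomorphism $t\mapsto z(t)$ of $[0,1]$. If it is rectifiable, we consider on $(0,1)$ the equations between measures

$$dc_k+k\,c_{k-1}\,dz=\eta N^kG,\quad k=0,\dots,n-1,\qquad c_{-1}=c_{n-1}=0. \tag{4}$$

The unknowns are a finite $\mathbb C^{1\times\nu}$-valued measure $\eta$ and right-continuous $\mathbb C^{1\times m}$-valued functions $c_k$ of bounded variation.

**(T1)** Along every rectifiable regular arc, every solution of (4) has $\eta=0$.

This condition depends neither on the parametrization nor on the bases $V_j$.

A *jet at $z$* is a functional $p\mapsto\sum_k c_kp^{(k)}(z)/k!$ with finitely many terms. Nonzero jets at distinct points are linearly independent. If $\Lambda_t$ is the jet at $z(t)$ with coefficients $c_k(t)$, the product rule gives

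$$d(\Lambda_tp)=\sum_k(dc_k+kc_{k-1}\,dz)\,p^{(k)}(z)/k!.$$

Inserting monomials of increasing degree, we see that (4) is equivalent to

$$\Lambda_bp-\Lambda_ap=\int_{(a,b]}d\eta\,Lp\qquad\text{for all }p\text{ and }0<a<b<1. \tag{5}$$

We write $q_{ab}(\zeta)=(\zeta-z(a))(\zeta-z(b))$. Replacing $p$ by $q_{ab}^np$ in (5) shows that every solution of (4) satisfies

$$\int_{(a,b)}d\eta\;q_{ab}(z+N)^nLp=0\qquad\text{for all }p. \tag{6}$$

**Proposition 1.** *Every uniformly ensemble controllable family satisfies (T0), (T1) and (T2).*

*Proof.* Restriction to finitely many parameters gives (T0).

By (2), the range of $L$ is dense on every regular arc. Since $q_{ab}(z+N)$ is invertible on $(a,b)$, identity (6) forces $\eta=0$ there. This proves (T1).

For $w\notin K$, choose $r$ with $\Phi r$ close to $(w-A)^{-1}b_j$. Then $p=e_j-(w-\zeta)r$ satisfies $p(w)=e_j$, and $\Phi p$ is small. This proves (T2). ∎

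## 3 Characterization of uniform controllability for tame ensembles

For a compact set $E\subset\mathbb C$, let $R(E)$ be the closure in $C(E)$ of the rational functions with poles off $E$. One has $R(E)=C(E)$ if $E$ has area zero (Hartogs–Rosenthal), and also if $E$ has empty interior and connected complement (Lavrentiev); see [7].

We call $A$ *tame* if $K$ is a countable union of compact sets $E$, each of one of two types.

- **Type I.** There are finitely many continuous maps $\theta_j:E\to\mathbf P$ with $\mathbf P_z=\{\theta_1(z),\dots,\theta_s(z)\}$ for all $z\in E$.
- **Type II.** $R(E)=C(E)$, and no point of $E$ is a multiple eigenvalue of any $A(\theta)$.

Both types pass to compact subsets.

**Lemma 1.** *The family $A$ is tame in each of the following cases.*

*(a) Condition (iii) holds.*

*(b) $\mathbf P$ is a finite union of compact sets, on each of which the eigenvalues can be listed as $n$ continuous injective functions.*

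*(c) $A$ is $C^\infty$ near $\mathbf P$, and none of the functions $\theta\mapsto\det(z-A(\theta))$ has a zero of infinite order in $\mathbf P$.*

*(d) $R(K)=C(K)$, the fibres are finite, and only countably many points of $K$ occur as multiple eigenvalues.*

*Proof.* Let $X=\{(\theta,z)\mid\theta\in\mathbf P_z\}$, which is compact. In case (a), $X$ is a graph over $K$, so $K$ is of type I.

In case (b), $X$ is a finite union of graphs of continuous maps on compact sets $E_i\subset K$. The sets $\bigcap_{i\in J}E_i\setminus\bigcup_{i\notin J}E_i$, $J\ne\emptyset$, are $\sigma$-compact and cover $K$. Their compact subsets are of type I.

In case (c) the fibres are finite. Let $X_k\subset X$ be the locally closed set on which the zero has order exactly $k$. By Taylor's formula, each point of $X_k$ has an open neighbourhood $I\times W$ such that $\mathbf P_z\cap I=\{\theta\}$ for all $(\theta,z)\in X_k\cap(I\times W)$. Hence $X$ is a countable union of graphs of continuous maps $\theta_i$ on compact sets $E_i$, with open intervals $I_i$ such that $\mathbf P_z\cap I_i=\{\theta_i(z)\}$ on $E_i$. For finite $J\neq\emptyset$, the sets

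$$\Big\{z\in\bigcap_{i\in J}E_i\;\Big|\;\mathbf P_z\subset\bigcup_{i\in J}I_i\Big\}$$

are locally closed and cover $K$. Their compact subsets are of type I.

In case (d), the multiple eigenvalues form a closed countable set, whose points are of type I. The rest of $K$ is $\sigma$-compact, and its compact subsets are of type II. ∎

We prepare the main theorem by four lemmas. Let $\Pi(\theta,z)$ denote the Riesz projection of $A(\theta)$ for the eigenvalue $z$.

**Lemma 2.** *Let $A$ be tame and let $S\subset K$ be nonempty and compact. There is an open disc $U$ meeting $S$ such that one of the following holds.*

*(a) $S\cap\overline U$ is regular.*

*(b) $S\cap\overline U$ is of type II, and each $A(\theta)$ has at most one eigenvalue in $\overline U$.*

*In both cases $\Pi(\theta,z)$ is bounded for $z\in S\cap\overline U$ and $\theta\in\mathbf P_z$. Moreover, $K$ is nowhere dense.*

*Proof.* By Baire's theorem, a nonempty relatively open set $O\subset S$ lies in a set of type I or II.

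For type II, a small disc centred at a point $z_0\in O$ satisfies (b). Otherwise, by compactness, $z_0$ would be a multiple eigenvalue.

For type I, the sets $\{\theta_i=\theta_j\}$ are closed in $O$. After shrinking $O$ and deleting repetitions, the values $\theta_j(z)$ are therefore distinct. The multiplicity $n_j(z)$ is upper semicontinuous, so it is constant near a point where it is minimal. Shrinking again, we make all $n_j$ constant.

Fix $z_0\in O$ and a small circle around $z_0$ that separates it from the other eigenvalues of all $A(\theta_j(z_0))$. For $z\in O$ near $z_0$, the circle encloses $n_j$ eigenvalues of $A(\theta_j(z))$, counted with multiplicity. They all equal $z$. Hence $\theta_j$ is injective and $\Pi(\theta_j(z),z)$ is continuous near $z_0$. With $V_j(z)=V_j(z_0)\Pi(\theta_j(z),z)$, a small disc around $z_0$ satisfies (a).

In both cases the projections are continuous on a compact set, and hence bounded.

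Finally, suppose that $K$ contains a closed disc $S$. Then $E=S\cap\overline U$ has interior points. Such a set admits no continuous injection into $\mathbb R$ and has $R(E)\ne C(E)$, which excludes both (a) and (b). ∎

For a row vector $y$, let $\sigma(y,\theta)$ be the set of eigenvalues $z$ of $A(\theta)$ with $y\Pi(\theta,z)\neq0$. This is the spectrum of $A(\theta)$ acting on $\operatorname{span}\{yA(\theta)^k\}$. Through this restriction, $yf(A(\theta))$ is defined whenever $f$ is holomorphic near $\sigma(y,\theta)$. The inequality $\|T^{-1}\|\le\|T\|^{d-1}/|\det T|$, valid in dimension $d$, gives for $\zeta$ in a bounded set

$$|y(\zeta-A(\theta))^{-1}|\le C|y|\max\{1,\operatorname{dist}(\zeta,\sigma(y,\theta))^{-n}\}. \tag{7}$$

The constant is independent of $y$ and $\theta$.

Sorting the parameters by the number of distinct eigenvalues, we can write $\mathbf P$ as a countable union of compact sets on which these eigenvalues and their projections are continuous. All spectral expressions below are therefore Borel in $\theta$.

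**Lemma 3.** *Assume that $K$ is nowhere dense and that (T2) holds. Every nonzero annihilator has the form $x\mapsto\int hx\,d\rho$, with a finite positive measure $\rho$ and a bounded Borel row function $h$, such that some nonempty compact set $S\subset K$ has the following properties.*

*(a) $\sigma(h(\theta),\theta)\subset S$ for all $\theta$, and no proper closed subset of $S$ contains $\sigma(h(\theta),\theta)$ for $\rho$-almost all $\theta$.*

*(b) For all $f=(f_1,\dots,f_m)^\top$ holomorphic near $S$,*

$$\sum_j\int hf_j(A)b_j\,d\rho=0.$$

*Proof.* The representation is that of Riesz. Remove from $K$ every rational open disc that misses $\sigma(h(\theta),\theta)$ for almost all $\theta$, and call the remainder $S$. After setting $h=0$ on a null set we have (a). The set $S$ is nonempty because the annihilator is nonzero. By (7),

$$F(\zeta)=\int h(\zeta-A)^{-1}B\,d\rho$$

is holomorphic on $\mathbb C\setminus S$. Its expansion at infinity vanishes, so $F=0$ on the unbounded component of $\mathbb C\setminus K$.

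Let $\mathcal M$ be the closure of the range of $\Phi$, and let $w$ be a point as in (T2). If $p(w)=e_j$, then $p=e_j-(w-\zeta)r$ with $r\in\mathbb C[\zeta]^m$, and

$$(w-A)^{-1}b_j-\Phi r=(w-A)^{-1}\Phi p.$$

Thus $(w-A)^{-1}b_j\in\mathcal M$. Since $A\mathcal M\subset\mathcal M$, it follows that $(w-A)^{-1}\mathcal M\subset\mathcal M$. All Taylor coefficients of $F$ at $w$ therefore vanish.

So $F=0$ on the dense set $\mathbb C\setminus K$, and hence on $\mathbb C\setminus S$. Cauchy's formula gives (b). ∎

The next lemma allows us to cut an annihilator at two points of an arbitrary Jordan arc.

**Lemma 4.** *Let $S\subset\mathbb C$ be compact, and let $z:[0,1]\to S$ be a Jordan arc such that $z((0,1))$ is relatively open in $S$. Let $0<a<b<1$ and $q=q_{ab}$. There are functions $f_l$, $l\in\mathbb N$, each holomorphic near $S$, with the following properties.*

*(a) For $k<n$, the derivatives $f_l^{(k)}$ are uniformly bounded on $S$. They converge pointwise to $(q^{2n-1})^{(k)}$ on $z((a,b))$ and to zero on the rest of $S$.*

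*(b) $f_l\to0$ locally uniformly on an open set containing $S\setminus z([a,b])$.*

*Proof.* Put $\alpha=z(a)$ and $\beta=z(b)$. By the Schoenflies theorem, a homeomorphism of the plane takes the arc to a segment. Pulling back a thin rhombus, we obtain a Jordan curve $\gamma$ with $\gamma\cap S=\{\alpha,\beta\}$ whose interior meets $S$ exactly in $z((a,b))$. Let $\gamma_\pm$ be its two arcs from $\alpha$ to $\beta$.

Let $r_\pm$ be the branch of $\sqrt q$ on $\mathbb C\setminus\gamma_\pm$ that is asymptotic to $\zeta$ at infinity. Outside $\gamma$ we have $r_+=r_-$. Inside we have $r_+=-r_-$, for otherwise $q$ would have a holomorphic square root on $\mathbb C\setminus\{\alpha,\beta\}$.

Choose closed subarcs of $\gamma_\pm\setminus\{\alpha,\beta\}$ with endpoints $\alpha_l^\pm\to\alpha$ and $\beta_l^\pm\to\beta$. Off these subarcs define

$$r_{l,\pm}(\zeta)=\sqrt{(\zeta-\alpha_l^\pm)(\zeta-\beta_l^\pm)},$$

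again asymptotic to $\zeta$. Then $v_l=r_{l,+}r_{l,-}$ is holomorphic near $S$, and the quartic polynomials $v_l^2$ tend to $q^2$. By Vitali's theorem, $v_l\to q$ outside $\gamma$ and $v_l\to-q$ inside $\gamma$, locally uniformly. Set

$$f_l=\tfrac12\big(q^{2n-1}-v_l^{2n-1}\big).$$

This gives (b), and the convergence in (a) away from $\alpha$ and $\beta$.

By induction, the $k$-th derivative of $v_l^{2n-1}$ equals $v_l^{2n-1-2k}$ times a fixed polynomial in $v_l^2$ and its derivatives. For $k<n$ the exponent is positive. These derivatives are therefore uniformly bounded on $S$ and tend to zero at $\alpha$ and $\beta$, where those of $q^{2n-1}$ vanish. ∎

The arc in the following lemma is not assumed to be rectifiable. The main step is to show that a nonzero measure would force a subarc to be so.

**Lemma 5.** *Assume (T0) and (T1). Let $z:[0,1]\to K$ be a regular arc, and let $\eta$ be a finite row measure on $(0,1)$ such that*

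$$\int_{(a,b]}d\eta\,L(q_{ab}^{2n-1}p)=0\qquad\text{for all }p\text{ and }0<a<b<1.$$

*Then $\eta=0$.*

*Proof.* The functional $I_{ab}p=\int_{(a,b]}d\eta\,Lp$ vanishes on all multiples of $q_{ab}^{2n-1}$. Hence it is, in a unique way, a jet at $z(b)$ minus a jet at $z(a)$, both of order less than $2n-1$.

For $a<t<b$, compare the jets at $z(t)$ in the identity $I_{at}+I_{tb}=I_{ab}$. The jet at $z(t)$ turns out to be the same for all intervals with endpoint $t$. Call it $\Lambda_t$. Then (5) holds. In particular, $t\mapsto\Lambda_tp$ is right-continuous and of bounded variation for every $p$. If all $\Lambda_t$ vanish, then $\eta=0$ by (3).

Suppose otherwise. Let $r$ be the largest order of a nonzero $\Lambda_t$, and choose $t_0$ and $j$ with $\Lambda_{t_0}((\zeta-z(t_0))^re_j)\ne0$. The polynomial

$$\psi_t(w)=\Lambda_t\big((\zeta-w)^{r+1}e_j\big)$$

has coefficients that are right-continuous and of bounded variation in $t$. It satisfies

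$$\psi_t(z(t))=0\ \text{ for all }t,\qquad\psi_{t_0}'(z(t_0))\neq0.$$

By the implicit function theorem, on some interval $[t_0,t_1]$ the root $z(t)$ is a Lipschitz function of these coefficients. Thus $z([t_0,t_1])$ is rectifiable.

On this interval the coefficients $c_k(t)$ of $\Lambda_t$, whose entries are $\Lambda_t((\zeta-z(t))^ke_i)$, are right-continuous and of bounded variation. As in Section 2, identity (5) gives

$$dc_k+kc_{k-1}\,dz=\eta N^kG\qquad\text{on }(t_0,t_1)\text{ for all }k\ge0.$$

For $k\ge n$ the right side vanishes. Then $c_k=0$ implies $c_{k-1}=0$, because $c_{k-1}$ is right-continuous and $z$ is constant on no interval. By descending induction, $c_k=0$ for all $k\ge n-1$.

We have obtained a solution of (4), so $\eta=0$ on $(t_0,t_1)$ by (T1). Now (5) gives $\Lambda_t=\Lambda_{t_0}\ne0$ for $t_0<t<t_1$. This is impossible for jets at distinct points. ∎

**Theorem 1.** *Let $\mathbf P\subset\mathbb R$ be compact, let $A$ and $B$ be continuous, and assume that $A$ is tame. The family is uniformly ensemble controllable if and only if it satisfies (T0), (T1) and (T2).*

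*Proof.* Necessity is Proposition 1. Assume the three conditions, and suppose that there is a nonzero annihilator. Take $h,\rho,S$ from Lemma 3 and $U$ from Lemma 2. Put $E=S\cap\overline U$ and

$$h'(\theta)=\sum_{z\in U\cap\sigma(A(\theta))}h(\theta)\Pi(\theta,z),\qquad h''=h-h'.$$

Both functions are bounded, and $\sigma(h''(\theta),\theta)\subset S\setminus U$.

*Case 1: alternative (b) of Lemma 2 holds.* On the compact set of parameters for which $A(\theta)$ has an eigenvalue in $E$, this eigenvalue $\lambda(\theta)$ is simple and continuous. Let $\omega$ be the image of the row measure $h'B\,d\rho$ under $\lambda$. On $U$ consider the locally integrable function

$$H(\zeta)=\int\frac{d\omega(z)}{\zeta-z}+\int h''(\zeta-A)^{-1}B\,d\rho.$$

The second term is holomorphic, so $\bar\partial H=\pi\omega$ on $U$. By Lemma 3(b), $H=0$ on $U\setminus S$.

For $\varphi\in C_c^\infty(U)$, the distribution $\bar\partial(\varphi H)$ is a measure on $E$. Its Cauchy transform is $\pi\varphi H$ and vanishes off $E$. The measure is therefore orthogonal to $R(E)=C(E)$, so it is zero. Hence $H=0$ almost everywhere, and $\omega=0$ on $U$.

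Disintegrate $\rho$ with respect to $\lambda$ into probability measures $\rho_z$ on the finite fibres. For $\lambda_*\rho$-almost every $z\in U$ we obtain

$$\sum_{\theta\in\mathbf P_z}\rho_z(\{\theta\})\,h'(\theta)B(\theta)=0.$$

By (1), $h'=0$ almost everywhere. This contradicts the minimality of $S$.

*Case 2: $E$ is regular.* For $z\in S\cap U$ write $h'(\theta_j(z))=y_j(z)V_j(z)$. Transporting $\rho$ by $\theta_j^{-1}$ and multiplying by $y_j$ defines the $j$-th block of a finite row measure $\eta$ on $S\cap U$. By the minimality of $S$, the measure $\eta$ vanishes on no nonempty relatively open subset of $S\cap U$. Lemma 3(b) becomes

$$\int_{S\cap U}d\eta\,Lf+\sum_j\int h''f_j(A)b_j\,d\rho=0\qquad(f\text{ holomorphic near }S). \tag{8}$$

Recall that $\theta_1$ embeds $E$ in $\mathbb R$. Suppose first that $\theta_1(S\cap U)$ contains no interval. Then $S\cap U$ has a base of compact, relatively open sets $O$. In (8) take $f=p$ near $O$ and $f=0$ near $S\setminus O$. We get $\int_Od\eta\,Lp=0$ for all such $O$ and all $p$. By (3), $\eta=0$, which is a contradiction.

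Otherwise $S\cap U$ contains a regular arc $z([0,1])$ such that $z((0,1))$ is relatively open in $S$. Insert $f=f_lp$ in (8), with $f_l$ from Lemma 4. The second term tends to zero by Lemma 4(b), estimate (7) and Cauchy's formula. Dominated convergence in the first term gives the hypothesis of Lemma 5, since $L(q_{ab}^{2n-1}p)$ vanishes at $b$. Thus $\eta=0$ on $z((0,1))$, which is again a contradiction. ∎

An eigenvalue is *defective* if it has a Jordan block of size at least two.

**Corollary 1.** *Let $A$ be tame. Assume that no nondegenerate interval in $\mathbf P$ carries a continuous function $\lambda$ of bounded variation such that every $\lambda(\theta)$ is a defective eigenvalue of $A(\theta)$. This holds, in particular, if $A(\theta)$ is diagonalizable for a dense set of parameters. Then the family is uniformly ensemble controllable if and only if (T0) and (T2) hold.*

*Proof.* On every rectifiable regular arc we have $N=0$. Indeed, if $N_j\ne0$ along a subarc, then the inverse of $\theta_j$ on that subarc is a function $\lambda$ of the excluded kind. Descending induction in (4) now gives $c_k=0$ for all $k$, and then $\eta G=0$. By (3), condition (T0) implies (T1). ∎

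The theorem of Schönlein and Helmke is a special case. Conditions (i) and (iii) give (T0) and tameness. Under (iii) and (iv), no eigenvalue is defective and $K$ is a finite disjoint union of Jordan arcs, so there are no holes.

## 4 Particular classes of ensembles

We first show that functions of bounded variation belong to the problem. On $\mathbf P=[0,1]$ let

$$A(\theta)=\begin{pmatrix}\theta&1&0\\0&\theta&0\\0&0&\theta\end{pmatrix},\qquad B(\theta)=\begin{pmatrix}0&0\\1&g(\theta)\\0&1\end{pmatrix},$$

with $g$ continuous. The family is tame, (T0) holds, and there are no holes. Equations (4) reduce to

$$c_0\,d\theta=\eta_1(1,g),\qquad dc_0=\eta_2(1,g)+\eta_3(0,1).$$

The first forces $c_0=(c,cg)$ with a scalar function $c$. If $c\equiv0$, then $\eta=0$. Otherwise $g$ has bounded variation on some interval. Conversely, on such an interval $c=1$ and $\eta=(d\theta,0,dg)$ form a solution. Hence *this family is uniformly ensemble controllable if and only if $g$ has unbounded variation on every interval.*

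For smooth data, (T1) can be replaced by a rank test. Let $(\widehat A(\theta),\widehat B(\theta))$ be the sensitivity system that governs $(\partial_\theta^kx/k!)_{k<n}$. Thus $\widehat A$ is the block lower triangular Toeplitz matrix with first block column $\operatorname{col}(A^{(k)}/k!)_{k<n}$, and $\widehat B=\operatorname{col}(B^{(k)}/k!)_{k<n}$.

**(T1′)** Every regular arc contains a point $z$ at which the following matrix has full row rank:

$$\Big(zI-\operatorname{diag}_{\theta\in\mathbf P_z}\widehat A(\theta),\ \ \operatorname{col}_{\theta\in\mathbf P_z}\widehat B(\theta)\Big). \tag{9}$$

**Theorem 2.** *Let $A$ and $B$ be of class $C^{3n}$ near the compact set $\mathbf P\subset\mathbb R$, and let $A$ be tame. The family is uniformly ensemble controllable if and only if it satisfies (T0), (T1′) and (T2).*

*Proof.* Call a regular arc *smooth* if its parametrization and the bases $V_j$ can be chosen so that $z$, $\theta_j\circ z$ and $V_j\circ z$ are $C^{3n}$, the derivatives of $z$ and $\theta_j\circ z$ never vanish, and $N$ is strictly upper triangular.

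Every regular arc has a smooth subarc. Indeed, the range of $\theta_j$ is an interval, on which the eigenvalue $\lambda_j=\theta_j^{-1}$ has constant multiplicity. Its projection $\Pi_j$ and the function $\lambda_j=\operatorname{tr}(A\Pi_j)/n_j$ are therefore $C^{3n}$. As each $\lambda_j$ is injective, we may pass to a subarc on which no $\lambda_j'$ vanishes, and use $\pm\theta_1$ as parameter. On a further subarc all ranks of the $N_j^k$ are constant. Bases adapted to the flags $\ker N_j^k$ then make $N$ triangular.

On a smooth arc put $D=z'(t)^{-1}\,d/dt$ and

$$Qy=\sum_{k=0}^{n-1}\frac{(-1)^k}{k!}D^k(N^ky).$$

The operator $Q-I$ is strictly triangular, so $Q$ is injective. Leibniz's rule gives $Q(zy)=zQy-Q(Ny)$. Consequently

$$Q((z+N)y)=zQy,\qquad Q(Lf)=(QG)f. \tag{10}$$

The second identity follows from the first when $f$ is a polynomial in $z$. It extends to all $f$ of class $C^{2n}$, with $D^kf$ in place of $f^{(k)}$, because at each point it involves only a finite Taylor polynomial of $f$.

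We claim that, at an interior point $z(t_0)$,

$$\text{the matrix (9) has full row rank}\iff\operatorname{rank}(QG)(t_0)=\nu. \tag{11}$$

The projections $\Pi_j$ split the state space of the sensitivity systems into two invariant summands. On one of them $z(t_0)-\widehat A$ is invertible. The map $V$ identifies the other with the space $Y$ of $\mathbb C^\nu$-valued Taylor polynomials at $t_0$, modulo $(t-t_0)^n$. So (9) has full row rank if and only if $Y=TY+G\mathbb C^m$, where $T$ is multiplication by $z+N-z(t_0)$.

The operator $T$ is block triangular with $\nu$ diagonal blocks of corank one. Thus $\operatorname{codim}TY\le\nu$. The map $y\mapsto(Qy)(t_0)$ takes $Y$ onto $\mathbb C^\nu$, since it acts on constants by a unipotent matrix. By (10) it vanishes on $TY$. Its kernel is therefore exactly $TY$, which proves (11).

Suppose that (T1′) fails. On some smooth arc, $QG$ then has constant rank less than $\nu$. Choose a nonzero $C^n$ row function $\xi$, compactly supported in the interior of the arc, with $\xi\,QG=0$. By (10) and integration by parts,

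$$0=\int\xi\,Q(Lp)\,dz=\int\Big(\sum_{k<n}\frac1{k!}(D^k\xi)N^k\Big)Lp\,dz\qquad\text{for all }p.$$

The row function in parentheses is nonzero by triangularity. So the range of $L$ is not dense, and the family is not uniformly ensemble controllable.

It remains to show that (T0) and (T1′) imply (T1). Take a solution of (4). By (11), every subinterval contains an interval $[a,b]$ over which the arc is smooth and $QG$ has a right inverse of class $C^{2n}$. For smooth $y$ we can thus solve $(QG)f=Qy$ with $f\in C^{2n}$. By (10) and the injectivity of $Q$, this gives $Lf=y$.

Approximate $D^{n-1}f$ by polynomials in $z$, using Lavrentiev's theorem, and integrate $n-1$ times along the arc. It follows that the functions $Lp$ are dense in $C([a,b],\mathbb C^\nu)$. By (6), $\eta=0$ on $(a,b)$. Then $\Lambda_t$ is constant there by (5), and hence zero. So $\Lambda_t$ vanishes on a dense set, and everywhere by right-continuity. Now (5) and (3) give $\eta=0$. ∎

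For a real analytic family on a finite union of nondegenerate compact intervals, (T0) implies tameness by Lemma 1(c). Theorem 2 therefore characterizes all such families without a further hypothesis.

The derivatives in (9) matter even when $B(\theta)$ is always invertible. For

$$A(\theta)=\begin{pmatrix}\theta&1\\0&\theta\end{pmatrix},\qquad B(\theta)=\begin{pmatrix}1&0\\\theta&1\end{pmatrix}$$

on an interval, the matrix $QG=B-(NB)'$ has rank one. This family is not uniformly ensemble controllable.

Finally we evaluate (T2) for oscillators with uncertain damping. The condition that appears is the bounded type condition familiar from the work of Douglas, Shapiro and Shields [6].

**Proposition 2.** *Let $g\in C([-1,1])$ and*

$$A(\theta)=\begin{pmatrix}0&-1\\1&2\theta\end{pmatrix},\qquad B(\theta)=\begin{pmatrix}1&g(\theta)\\0&0\end{pmatrix},\qquad\theta\in[-1,1].$$

*The family is uniformly ensemble controllable if and only if $\tilde g(z)=g(\operatorname{Re}z)$ does not agree almost everywhere on the unit circle $\mathbb T$ with a quotient of two $H^\infty$ functions.*

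*Proof.* Here $K=\mathbb T$, conditions (i) and (iii) hold, and the eigenvalues are simple for $|\theta|<1$. By Corollary 1 only (T2) has to be examined.

For $z\in\mathbb T$, the row $(1,z)$ is a left eigenvector of $A(\operatorname{Re}z)$, and

$$(1,z)(\Phi p)(\operatorname{Re}z)=p_1(z)+\tilde g(z)p_2(z).$$

Using this at $z$ and $\bar z$, together with $|z-\bar z|=|1-z^2|$, we obtain

$$\|\Phi((1-\zeta^2)p)\|_\infty\le C\|p_1+\tilde gp_2\|_{\mathbb T}\le C'\|\Phi p\|_\infty.$$

Hence $\|\Phi p\|_\infty$ may be replaced in (T2) by $\|p_1+\tilde gp_2\|_{\mathbb T}$.

The resulting condition holds if the functions $p_1+\tilde gp_2$ are dense in $C(\mathbb T)$, as in Proposition 1. Conversely, as in Lemma 3, it makes their closure invariant under $(w-z)^{-1}$. The closure then contains all rational functions with poles at $w$ and $\infty$, so it is $C(\mathbb T)$.

By the theorem of F. and M. Riesz, density fails exactly when $\tilde gk\in H^1_0$ for some nonzero $k\in H^1_0$. Since every $H^1$ function is a quotient of $H^\infty$ functions, the assertion follows. ∎

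Thus no polynomial $g$ gives a controllable family. The function $g(\theta)=e^\theta$ does: by boundary uniqueness, a quotient representing $\tilde g$ would equal $\exp((z+1/z)/2)$ in the punctured disc, and this function has an essential singularity at the origin. By Hermite interpolation, (T2) therefore cannot be decided from finitely many derivatives at finitely many parameters.

## 5 Ensembles that are not tame

Without tameness, near-collisions of eigenvalues can add up to an obstruction that none of the three conditions detects.

**Theorem 3.** *For some $m$ there is a real $C^\infty$ family on $[0,1]$, with $n=2$ and $m$ inputs, that has the following properties.*

*(a) Every $A(\theta)$ is diagonalizable and has real eigenvalues.*

*(b) Every finite parallel connection is controllable, and (T0), (T1) and (T2) hold.*

*(c) The family is not uniformly ensemble controllable.*

*Proof.* Fix $f_1,f_2\in C^\infty(\mathbb R)$ that equal $0$ on $(-\infty,0]$, equal $1$ on $[1,\infty)$, and consist of finitely many strictly monotone pieces on $[0,1]$. We require

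$$0\le f_1<f_2\le1\ \text{ on }(0,1),\qquad f_1(\tfrac13)=f_1(\tfrac23)=0,\qquad f_2(\tfrac13)=f_2(\tfrac23)=1.$$

Fix also real $g_1,g_2\in C_c^\infty(0,1)$ with $g_1(\frac13)=g_1(\frac23)=g_2(\frac23)=1$ and $g_2(\frac13)=0$.

Let $\mathcal C$ be the middle-thirds Cantor set. For a gap $J$ of length $3^{-j}$, put $s_J=2^{-j^2}$, and let $\tau_J$ be the increasing affine map of $\mathbb R$ that takes $J$ onto $(0,1)$. Define

$$\lambda_i=\sum_Js_J^3\,f_i\circ\tau_J,\qquad r_i=\sum_Js_J\,g_i\circ\tau_J,\qquad i=1,2.$$

These series converge in every $C^k$, since $\sum_j2^{j-j^2}3^{jk}<\infty$.

On $\mathcal C$ we have $r_1=r_2=0$, and $\lambda_1=\lambda_2$ is strictly increasing. Let $a_J$ and $b_J=a_J+s_J^3$ be its values at the endpoints of $J$. The intervals $[a_J,b_J]$ are pairwise disjoint, and $\lambda_i=a_J+s_J^3f_i\circ\tau_J$ on $J$. Hence, for each $z$, the set where $\lambda_1=z$ or $\lambda_2=z$ contains at most one point of $\mathcal C$ and meets at most one gap. Its cardinality is bounded by a number $M$ independent of $z$.

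Let $\theta_J'=\tau_J^{-1}(\frac13)$ and $\theta_J''=\tau_J^{-1}(\frac23)$. These points form, together with $\mathcal C$, a closed set $Z$. Choose a real smooth function $\varphi$ with zero set $Z$, and put

$$A=\begin{pmatrix}\lambda_1&r_1\\0&\lambda_2\end{pmatrix},\qquad B=\left(\begin{pmatrix}1&0&0&0\\0&1&r_1&r_2\end{pmatrix},\ \varphi I,\ \theta\varphi I,\ \dots,\ \theta^{M-1}\varphi I\right).$$

The matrix $A$ is scalar on $\mathcal C$ and has distinct real eigenvalues elsewhere. This proves (a).

To verify (1), consider a relation $\sum_{\theta\in\mathbf P_z}y_\theta B(\theta)=0$ with $y_\theta A(\theta)=zy_\theta$. The last $2M$ columns form a Vandermonde system and give $y_\theta=0$ for $\theta\notin Z$. There remain at most one point of $\mathcal C$ and the points $\theta'_J,\theta''_J$ of one gap. The third and fourth columns show that $y_{\theta_J'}$ and $y_{\theta_J''}$ have second entry zero. As $r_1\neq0$ at these points, the eigenvector equation makes both rows vanish. The first two columns dispose of the point of $\mathcal C$.

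Thus (T0) holds. No eigenvalue is defective, so (T1) follows as in the proof of Corollary 1. Condition (T2) is void because $K\subset\mathbb R$. This proves (b).

At $\theta_J'$ and $\theta_J''$ the drift is the same matrix

$$\begin{pmatrix}a_J&s_J\\0&b_J\end{pmatrix},$$

and the input matrices differ only by $s_Je_2$ in the fourth column. Write $\Delta_Jx=x(\theta_J'')-x(\theta_J')$. For $x=\Phi p$ we find

$$p_4(b_J)-p_4(a_J)=s_J\,\Delta_Jx_1,\qquad p_4(b_J)=s_J^{-1}\Delta_Jx_2.$$

Order the gaps from left to right and fix $J_0<J_1$. By the definition of $\lambda_i$, the intervals $[a_J,b_J]$ with $J_0<J\le J_1$ fill $[b_{J_0},b_{J_1}]$ up to a null set. Integrating $p_4'$ over this interval gives

$$s_{J_1}^{-1}\Delta_{J_1}x_2-s_{J_0}^{-1}\Delta_{J_0}x_2-\sum_{J_0<J\le J_1}s_J\,\Delta_Jx_1=0.$$

Since $\sum_Js_J<\infty$, the left side is a nonzero continuous functional of $x\in C([0,1],\mathbb C^2)$. It is an annihilator, which proves (c). ∎

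In particular, the continuous diagonalization used in [9, 10] is a real restriction. Pointwise diagonalizability does not reduce the problem to finite subfamilies.

## 6 Conclusions

For continuous one-parameter families with tame spectrum and any number of inputs, uniform ensemble controllability can fail in exactly three ways: at a point of the spectrum, along a rectifiable arc, or in a hole. If the family is also of class $C^{3n}$ and its spectrum has no holes, two Hautus tests decide the question. Outside the tame class a further obstruction occurs. It remains open to find a condition that detects this obstruction and completes the criterion for all smooth one-parameter families.
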